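# Efficient Universal Coding of Sequences under Arbitrary Order and Ratio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A finite ordered set determines the model of all distributions which do not increase along the order. More generally, a model may be given by any family of ratio bounds $P(a)\ge c_{ab}P(b)$. We show that every such model has a sequential predictor, computable in randomized polynomial time, whose regret on every sequence of every length $t$ is at most an absolute constant times $R_t^*+\ln(t+1)$. Here $R_t^*$ is the minimax regret. For ordered sets the logarithmic term can be dropped. With the same accuracy, $R_t^*$ is a harmonic sum of expected log-likelihood ratios. For co-trees, minimax regret and minimax redundancy are both given, up to absolute constants, by one explicit formula in the sizes of the left sections.

**Index terms**—Universal code, universal predictor, order model, minimax regret, Poisson process, supermodularity.

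## I. INTRODUCTION

Let $\Lambda$ be an alphabet with $n\ge2$ letters. If $\Lambda$ is partially ordered, its *order model* consists of the distributions $P$ with $P(a)\ge P(b)$ for $a\le b$. We work with a wider class. Given numbers $c_{ab}\ge0$, put
$$\mathcal C=\{\lambda\in[0,\infty)^\Lambda:\ \lambda_a\ge c_{ab}\lambda_b\text{ for all }a,b\}.$$
We assume throughout that $\mathcal C$ contains a strictly positive vector. The distributions in $\mathcal C$ form a *ratio model* $\mathcal P$. Examples are order models, orders known only up to given factors, and the distributions on a finite metric space whose logarithm has a given Lipschitz bound. The following properties can be read off from the definition.

*Proposition 1.1:* The convex cone $\mathcal C$ is closed under coordinatewise minima $\wedge$, maxima $\vee$, bounded suprema and weighted geometric means. The set $\{\sqrt\lambda:\lambda\in\mathcal C\}$ is also a convex cone.

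A *predictor* $Q$ assigns a distribution for the next letter to every finite sequence. It thereby gives a sequence $a^t=(a_1,\dots,a_t)$ a probability $Q(a^t)$ and a code length $-\ln Q(a^t)$. With $P(a^t)=\prod_iP(a_i)$, its *regret* is
$$\operatorname{Reg}_t(Q)=\max_{a^t}\max_{P\in\mathcal P}\ln\frac{P(a^t)}{Q(a^t)}.$$
By Shtarkov's formula [3], the least possible value is the *minimax regret*
$$R_t^*=\ln\sum_{a^t}\max_{P\in\mathcal P}P(a^t).$$
The *minimax redundancy* is $\bar R_t=\min_Q\max_PD(P^t\|Q)\le R_t^*$. It is at least the mutual information between any randomly chosen $P\in\mathcal P$ and $t$ observations from it. Both quantities are nondecreasing and subadditive in $t$, so
$$R_m^*\le(1+m/t)R_t^*,\qquad \bar R_m\le(1+m/t)\bar R_t.\tag{1}$$

We write $C$ and $c$ for positive absolute constants, and $\asymp$ for equality up to such factors. On the first two letters of a linear extension, every order model contains the distributions $(p,1-p)$ with $p\ge1/2$. The redundancy of this fixed family is positive and asymptotic to $\frac12\ln t$, cf. [4]. Hence
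$$\bar R_t\ge c\ln(t+1)\quad\text{for order models.}\tag{2}$$

For $t=1$, the code of minimax redundancy was found by Ryabko [2] for linear orders and by Petersen and Topsøe [1] for co-trees. The latter authors point to two further problems, other ordered sets and sequences of observations, and argue that closed forms cannot be expected for either. We treat both problems together. We give up exactness and ask for a guarantee on each individual sequence.

The main result, Theorem 7.1, provides a predictor, computable in randomized polynomial time, such that
$$\operatorname{Reg}_t(Q)\le C\,R_t^*\quad\text{for every finite ordered set and every }t.$$
For ratio models the bound is $C(R_t^*+\ln(t+1))$. The theorem also identifies the order of magnitude of this quantity. Theorem 8.1 makes it explicit for co-trees and shows that, for them, the predictor is within a constant factor of $\bar R_t$ as well.

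Sequences over a linear order have been studied by Shamir [5] and by Acharya, Jafarpour, Orlitsky and Suresh [6], and monotone densities on an interval by Hore, Wang and Ramdas [8]. Drmota, Shamir and Szpankowski [7] give an asymptotically optimal sequential code for any fixed polytope, with error terms depending on the polytope. Entropy bounds for general models are found in [9]. The closest relative of our formula for $R_t^*$ is due to Mourtada [10], who determines the regret of Gaussian location models up to constants from local widths and covering numbers. Online isotonic regression [11] is a different problem, in which a label is predicted at a given point of the ordered set. We know of no earlier polynomial-time code with a constant-factor guarantee for all order models.

Several tools are borrowed. Poisson sampling is used for redundancy bounds in [12]. The predictor of Section III is sequentially normalized maximum likelihood [13]. Artificial Poisson samples are used to stabilize maximum likelihood in [14], and randomly perturbed maxima replace partition functions in [15]. The passage from packings to redundancy follows [16]. The steps we believe to be new are the perturbation of Section V, which needs no reference distribution, and the comparison of sample sizes in Lemma 6.2.

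## II. POISSONIZATION

For $x\in[0,\infty)^\Lambda$ write $|x|=\sum_ax_a$, and let $e_a$ denote the unit vectors. The *type* of $a^t$ is $\sum_ie_{a_i}$. With $0\ln0=0$, put
$$\ell_x(\lambda)=\langle x,\ln\lambda\rangle-|\lambda|,\qquad\Phi(x)=\max_{\lambda\in\mathcal C}\ell_x(\lambda),$$
and let $\hat x$ be a maximizer. The function $\Phi$ is convex, and $\Phi(\mu)=\ell_\mu(\mu)$ for $\mu\in\mathcal C$. Scaling $\lambda$ shows that $|\hat x|=|x|$, that
$$\Phi(ux)=u\Phi(x)+u|x|\ln u\qquad(u>0),\tag{3}$$
and that a sequence $a^t$ of type $x$ satisfies
$$\max_{P\in\mathcal P}\ln P(a^t)=\Phi(x)-t\ln t+t.\tag{4}$$
Moreover, $\Phi$ is *supermodular*:
$$\Phi(x+y+z)+\Phi(x)\ge\Phi(x+y)+\Phi(x+z)\qquad(x,y,z\ge0).\tag{5}$$
To see this, take maximizers $\lambda,\lambda'$ for the two terms on the right, and use $\lambda\vee\lambda'$ and $\lambda\wedge\lambda'$ on the left.

For $\mu\in\mathcal C$, let $Y_\mu$ have independent Poisson coordinates with means $\mu_a$. The *expected log-likelihood ratio* at $\mu$ is
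$$G(\mu)=\mathbb E[\Phi(Y_\mu)-\ell_{Y_\mu}(\mu)]=\mathbb E\Phi(Y_\mu)-\Phi(\mu).$$
For real $s\ge1$ and integer $t\ge1$ define
$$\Delta(s)=\sup\{G(\mu):\mu\in\mathcal C,\ |\mu|\le s\},\qquad D_t=\sum_{s=1}^t\frac{\Delta(s)}s.$$

*Lemma 2.1:* The function $\Delta(s)$ is nondecreasing and $\Delta(s)/s$ is nonincreasing. In particular,
$$G(\mu)\le\Delta(s)(1+|\mu|/s)\quad\text{for all }\mu\in\mathcal C.\tag{6}$$
Furthermore, $1/e\le\Delta(s)\le n$ and $\Delta(t)\le2R_t^*+1$. Finally, $\Delta(t)\le D_t$ and $\ln(t+1)\le eD_t$.

*Proof:* For $u\ge1$, obtain $Y_\mu$ by thinning $Y_{u\mu}$. Jensen's inequality and (3) give $G(\mu)\ge G(u\mu)/u$, which proves the first claims.

The random variable $\Phi(Y_\mu)-\ell_{Y_\mu}(\mu)$ is nonnegative. If $|\mu|=1$, it equals $1$ on the event $Y_\mu=0$. Hence $\Delta(s)\ge1/e$.

A Poisson variable $m$ with mean $\theta$ satisfies $\mathbb E[m\ln(m/\theta)]\le\mathbb E[m(m/\theta-1)]=1$. Dropping all constraints, we get $G\le n$.

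Next take $m=|Y_\mu|$ and $\theta=|\mu|\le t$. By (4), the log-likelihood ratio is $m\ln(m/\theta)-m+\theta$ plus the log-likelihood ratio of $m$ letters drawn from $\mu/\theta$. Given $m$, the latter has mean at most $R_m^*$, by Jensen's inequality. Now (1) gives $\Delta(t)\le2R_t^*+1$. The claims on $D_t$ follow by summation. ∎

The next lemma spreads the observed letters out so that they add up to the maximum likelihood estimate.

*Lemma 2.2 (transport):* Let $x=\sum_ie_{a_i}$. There are distributions $\pi_i$ with $\sum_i\pi_i=\hat x$ and with the following property. If $w_i\ge0$, $x'=\sum_iw_ie_{a_i}$ and $y=\sum_iw_i\pi_i$, then
$$\ell_{x'}(\lambda)-\ell_{x'}(\hat x)\le\ell_y(\lambda)-\ell_y(\hat x)\quad\text{for all }\lambda\in\mathcal C.\tag{7}$$

*Proof:* On the support of $\hat x$, let $\preceq$ be the preorder generated by declaring $a\preceq b$ when $\hat x_a=c_{ab}\hat x_b$. For $\lambda\in\mathcal C$, the ratio $\lambda/\hat x$ is nonincreasing along $\preceq$.

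Let $I$ be downward closed for $\preceq$. Multiplying $\hat x$ on $I$ by a number slightly above $1$ preserves all constraints. By optimality, $\sum_Ix_a\le\sum_I\hat x_a$. As $|x|=|\hat x|$, the fractional form of Hall's theorem gives distributions $\pi_i$ on $\{b:b\preceq a_i\}$ with sum $\hat x$. Then $\ln(\lambda/\hat x)(a_i)\le\langle\pi_i,\ln(\lambda/\hat x)\rangle$. Multiply by $w_i$ and sum. ∎

If many coordinates can be raised cheaply, one at a time, then $\Delta$ must be large.

*Lemma 2.3 (raising):* Assume $\Delta(s)\le s/2$. For $\nu\in\mathcal C$ and $\tau>0$ put
$$r_a=\max\{\lambda_ae^{-\tau|\lambda-\nu|}:\lambda\in\mathcal C,\ \lambda\ge\nu\}.$$
Then $r\ge\nu$ and $|r-\nu|\le2\Delta(s)(1/\tau+|\nu|/s)$.

*Proof:* By scaling we may take $\tau=1$. Clearly $r\ge\nu$, and $r\in\mathcal C$ as a supremum of members of $\mathcal C$. Let $\lambda^a$ attain the maximum defining $r_a$. For a type $y$, let $\lambda$ be the maximum of $\nu$ and of the $\lambda^a$ with $y_a>0$. Then $|\lambda|\le|\nu|+\sum_ay_a|\lambda^a-\nu|$, so
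$$\Phi(y)\ge\ell_y(\lambda)\ge\langle y,\ln r\rangle-|\nu|.$$
Taking $y=Y_r$ gives $G(r)\ge|r-\nu|$. On the other hand, (6) gives $G(r)\le\Delta(s)(1+|\nu|/s)+\frac12|r-\nu|$. ∎

Our predictors are given by positive *weights* $q_a(x)$. After a sequence of type $x$, the letter $a$ gets probability $q_a(x)/|q(x)|$. Suppose that a function $V\ge\Phi$ satisfies
$$V(x+e_a)-V(x)\le\ln q_a(x)\tag{8}$$
for all types and letters. Telescoping and using (4), we obtain
$$\operatorname{Reg}_t\le V(0)+\sum_{s=1}^t\max_{|x|=s-1}\ln|q(x)|-t\ln t+t.\tag{9}$$
To allow for numerical error, we call $\tilde q$ an *upper approximation* of $q$ if $q_a(x)\le\tilde q_a(x)\le q_a(x)+1/n$ for all $a$ and $x$. It still satisfies (8), and $|\tilde q|\le|q|+1$.

## III. MODELS WITH LARGE REGRET

When $\Delta(t)$ is at least proportional to $t$, the choice $V=\Phi$ suffices. Put
$$p_a(x)=\exp\big(\Phi(x+e_a)-\Phi(x)\big).$$

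*Theorem 3.1:* Every upper approximation of $p$ gives a predictor with $\operatorname{Reg}_t\le\Delta(t)+2t$ for all $t$.

*Proof:* Let $|x|\le t$ and $p=p(x)$. Since $p=\sup_{\lambda\in\mathcal C}e^{\ell_x(\lambda)-\Phi(x)}\lambda$, we have $p\in\mathcal C$. For every type $y$,
$$\Phi(x)+\langle y,\ln p\rangle\le\Phi(x+y)\le\Phi(x)+\Phi(y)+(|x|+|y|)\ln2.$$
The first inequality follows from (5), the second from convexity and (3). Take $y=Y_\mu$ with $\mu=tp/|p|$. This gives
$$\Delta(t)\ge G(\mu)\ge t\ln(|p|/t)+t-2t\ln2.$$
Hence $|p|+1\le(4/e+1)\,te^{\Delta(t)/t}\le te^{1+\Delta(t)/t}$. Insert this in (9). ∎

## IV. IDEAS BEHIND THE PREDICTOR

A loss of a constant per letter is far too much when the regret is sublinear. By (9), we need weights with
$$|q(x)|\le|x|+C\Delta(|x|).$$
The excess $|q(x)|-|x|$ measures how strongly the estimate reacts to one more letter, summed over the alphabet. It has to be bounded for every type, however atypical.

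To do so, we add random *phantom* letters to the data. For a Poisson process, the effect of one extra point can be expressed through the points already present. This is the *Mecke formula* [17, Theorem 4.1]: if $\eta$ is a Poisson process with intensity measure $m$, and $f\ge0$ is measurable, then
$$\mathbb E\sum_{\omega\in\eta}f(\omega,\eta)=\int\mathbb Ef(\omega,\eta\cup\{\omega\})\,m(d\omega).$$

The phantoms should be about as dense as the data, but we do not know where the data will fall. We therefore give every phantom a *height*, and let it count only for those $\lambda$ which exceed that height at its letter. One fixed process then supplies each candidate $\lambda$ with phantoms of density proportional to $\lambda$.

This creates two difficulties. The perturbed likelihood is not concave, and the maximizer may be drawn far from the data in search of phantoms. Closure of $\mathcal C$ under $\wedge$ and $\vee$ resolves both.

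## V. CONSTRUCTION WITH PHANTOM LETTERS

Let the phantoms $(b,h)$ form a Poisson process on $\Lambda\times(0,\infty)$ with rate $\rho=1/100$ on each half-line. Let $\Pi_b(h)$ count the phantoms at $b$ of height at most $h$. Put
$$B(\lambda)=\sum_{(b,h)}\ln^+\frac{\lambda_b}h=\sum_b\int_0^{\lambda_b}\Pi_b(h)\frac{dh}h,\qquad\bar B(\lambda)=B(\lambda)-\rho|\lambda|.$$
We have $\mathbb E\bar B(\lambda)=0$, because
$$\int_0^\infty\ln^+(u/h)\,dh=u.\tag{10}$$
The *phantom weights* are defined by
$$W(x)=\max_{\lambda\in\mathcal C}[\ell_x(\lambda)+\bar B(\lambda)],\qquad q_a(x)=\mathbb E\,e^{W(x+e_a)-W(x)}.\tag{11}$$
By Jensen's inequality, $V=\mathbb EW$ satisfies $V\ge\Phi$ and (8).

The variable $Z=\sum_b\int_0^\infty(\Pi_b(h)-h/16)_+\,dh/h$ has finite mean, and
$$0\le B(\lambda)-B(\nu)\le|\lambda-\nu|/16+Z\quad\text{for }\lambda\ge\nu\ge0.\tag{12}$$
Hence the maximizers used below exist and are integrable. All objective functions are *separable*, that is, sums of functions of single coordinates. Their maximizers are therefore closed under $\vee$, and we always take the largest one.

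Let $\lambda^x$ be the maximizer in (11), and put $\beta(x)=\mathbb E\bar B(\lambda^x)$. Note that $V(0)\le\beta(0)$.

*Proposition 5.1 (balance):* For every type $x$, $|q(x)|\le|x|+101\beta(x)$.

*Proof:* Call a phantom $(b,h)$ *active* if $h<\lambda_b^x$, and let $k$ be the number of active phantoms. Replacing $\lambda^x$ by $u\lambda^x$ adds at least
$$(|x|+k)\ln u-(1+\rho)(u-1)|\lambda^x|$$
to the objective. This expression must be maximal at $u=1$, so
$$(1+\rho)|\lambda^x|=|x|+k.\tag{13}$$

Put $r_a=e^{W(x+e_a)-W(x)}$. An extra phantom $(a,h)$ changes the maximum to
$$\max\{W(x),\,W(x+e_a)-\ln h\}=W(x)+\ln^+(r_a/h).$$
So the extra phantom is inactive if $h>r_a$, and its own term of $B$ at the new maximizer is at least $\ln^+(r_a/h)$. The Mecke formula and (10) yield
$$\mathbb Ek\le\rho|q(x)|\le\mathbb EB(\lambda^x).$$
With (13), we conclude that
$$\beta(x)\ge\rho|q(x)|-\rho\,\frac{|x|+\rho|q(x)|}{1+\rho}=\frac{|q(x)|-|x|}{101}.\qquad∎$$

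*Proposition 5.2 (stability):* If $|x|\le s$ and $\Delta(s)\le s/2$, then $\beta(x)\le18\Delta(s)$.

*Proof:* Put $\mu=\hat x$, $\nu=2\mu$ and $T=\ell_\mu+2\bar B$. We have $\bar B(\lambda^x)\le\max(\ell_x+2\bar B)-W(x)$ and $\mathbb EW(x)\ge\Phi(x)$. Together with (7), used with all $w_i=1$, this gives $\beta(x)\le\mathbb E\max T-\Phi(\mu)$. Separability gives $T(\lambda)=T(\lambda\wedge\nu)+T(\lambda\vee\nu)-T(\nu)$. Hence, with all maxima taken in $\mathcal C$,
$$\beta(x)\le\Big(\mathbb E\max_{\lambda\le\nu}T(\lambda)-\Phi(\mu)\Big)+\mathbb E\max_{\lambda\ge\nu}\big(T(\lambda)-T(\nu)\big).\tag{14}$$

*The part below $\nu$.* Only phantoms with $h\le\nu_b$ matter, and only vectors $\lambda$ which are positive on the support of $\mu$. With each such phantom associate
$$\varphi(\lambda)=\ln^+(\lambda_b/h),\qquad\psi(\lambda)=\ln\min(\lambda_b,h).$$
These are nondecreasing functions of the same coordinate, and $\varphi+\psi=\ln\lambda_b$. For any function $U$,
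$$\sup(U+\varphi)+\sup(U+\psi)\le\sup(U+\varphi+\psi)+\sup U.\tag{15}$$
Indeed, given two arguments on the left, use the one with the larger $b$-coordinate in the first term on the right. This is the exchange familiar from the contraction principle.

Take a process of rate $2\rho$ on $\{(b,h):h\le\nu_b\}$ and toss a fair coin for each point. Regard the heads as the phantoms. With $A(\lambda)=(\frac12-2\rho)\langle\mu,\ln\lambda\rangle-\frac12|\lambda|$, we have
$$\tfrac12T=A+\sum_{\rm heads}\varphi+\mathbb E\sum_{\rm tails}\psi\qquad\text{for }\lambda\le\nu.$$
Apply Jensen's inequality, and then apply (15) to one point at a time, averaging over its coin:
$$\tfrac12\mathbb E\max_{\lambda\le\nu}T\le\mathbb E\sup\Big(A+\sum_{\rm heads}\varphi+\sum_{\rm tails}\psi\Big)\le\mathbb E\sup\Big(A+\sum_{\rm heads}\ln\lambda_b\Big).$$
The letters of the heads have type $Y_{2\rho\mu}$. By Jensen's inequality again, we may replace the vector $(\frac12-2\rho)\mu$ in $A$ by an independent Poisson vector with that mean. The right-hand side is thus at most
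$$\mathbb E\max_{\lambda\in\mathcal C}\big(\langle Y_{\mu/2},\ln\lambda\rangle-\tfrac12|\lambda|\big)=G(\mu/2)+\tfrac12\Phi(\mu).$$
So the first term of (14) is at most $2\Delta(s)$.

*The part above $\nu$.* For $1/8\le\theta\le1/4$, let $\nu^\theta$ maximize $B(\lambda)-\theta|\lambda|$ over $\lambda\in\mathcal C$ with $\lambda\ge\nu$. Put
$$J(\theta)=\mathbb E[B(\nu^\theta)-B(\nu)].$$
Comparison with $\nu$ gives $\mathbb E|\nu^\theta-\nu|\le8J(\theta)$, and with (12) it gives $J(\theta)\le2\mathbb EZ$. For $\lambda\ge\nu$ we have $\ell_\mu(\lambda)-\ell_\mu(\nu)\le-\frac12|\lambda-\nu|$. So the second term of (14) is at most $2J(1/4)$.

Let $\varepsilon>0$ with $\theta-\varepsilon\ge1/8$, and put $\nu'=\nu^{\theta-\varepsilon}$. Let $\lambda$ be the maximizer for $\theta$ after an extra phantom $(a,h)$ has been added. The symbols $B$ and $\nu'$ continue to refer to the original process. Put
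$$d=|(\lambda\vee\nu')-\nu'|,\qquad g=\ln^+\frac{\lambda_a}{\max(h,\nu'_a)}.$$
Optimality of $\lambda$, separability and optimality of $\nu'$ give, in turn,
$$\theta d-g\le B(\lambda)-B(\lambda\wedge\nu')=B(\lambda\vee\nu')-B(\nu')\le(\theta-\varepsilon)d.$$
Thus $\varepsilon d\le g$.

Let $r$ be the vector of Lemma 2.3 for $\nu'$ and $\tau=\varepsilon/2$. It does not depend on the extra phantom. We have $\lambda_a\le r_ae^{\varepsilon d/2}\le r_ae^{g/2}$, and therefore
$$g\le2\ln^+\frac{r_a}{\max(h,\nu'_a)}.$$
The integral of the right-hand side over $h$ is $2(r_a-\nu'_a)$.

The extra phantom contributes to the increment from $\nu$ to $\lambda$ the amount
$$\ln^+\frac{\lambda_a}h-\ln^+\frac{\nu_a}h\le\ln^+\frac{\nu'_a}h-\ln^+\frac{\nu_a}h+g.$$
By the Mecke formula,
$$J(\theta)\le\rho\,\mathbb E\big[\,|\nu'-\nu|+2|r-\nu'|\,\big].$$
Since $|\nu|\le2s$, Lemma 2.3 gives $|r-\nu'|\le4\Delta(s)/\varepsilon+4\Delta(s)+|\nu'-\nu|$. Hence
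$$J(\theta)\le24\rho J(\theta-\varepsilon)+\frac{16\rho\Delta(s)}\varepsilon\le\frac14J(\theta-\varepsilon)+\frac{\Delta(s)}{4\varepsilon}.$$
Iterate from $\theta=1/4$ with the steps $\varepsilon_j=2^{-j-4}$, $j\ge0$, whose sum is $1/8$. As $J$ is bounded, we obtain
$$J(1/4)\le\sum_{j\ge0}4^{-j}2^{j+2}\Delta(s)=8\Delta(s).$$
So the second term of (14) is at most $16\Delta(s)$. ∎

*Theorem 5.1:* Let $Q_1$ and $Q_2$ be the predictors given by any upper approximations of $p$ and $q$, and let $Q(a^t)=\frac12Q_1(a^t)+\frac12Q_2(a^t)$. Then $\operatorname{Reg}_t(Q)\le CD_t$ for all $t$.

*Proof:* Let $s_0$ be the least positive integer with $\Delta(s_0)\le s_0/2$. By Lemma 2.1, it exists, $\Delta(s)\le s/2$ for all $s\ge s_0$, and $s_0\le4\Delta(s_0)$.

If $t<s_0$, then $t<2\Delta(t)$, and Theorem 3.1 gives $\operatorname{Reg}_t(Q_1)\le5D_t$.

Let $t\ge s_0$. The two propositions give $V(0)\le18\Delta(s_0)$ and, for $|x|=s-1$,
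$$|q(x)|+1\le s+1818\,\Delta(\max(s,s_0)).$$
For $s<s_0$ this is at most $1000s_0$. By (9),
$$\operatorname{Reg}_t(Q_2)\le18\Delta(s_0)+\sum_{s<s_0}\ln\frac{1000s_0}s+1818\sum_{s=s_0}^t\frac{\Delta(s)}s+\ln\frac{t!\,e^t}{t^t}.$$
The second term is at most $8s_0$, and the last is at most $1+\frac12\ln t$. By Lemma 2.1, each term is at most $CD_t$. Averaging the two predictors costs at most $\ln2$. ∎

## VI. THE MATCHING LOWER BOUND

Lemma 2.1 alone would give $D_t\le C(R_t^*+1)\ln(t+1)$. To remove the logarithmic factor, we show that at each sample size either $\Delta$ grows geometrically or the model contains a large local packing. Packings found at different sample sizes can then be combined.

By Proposition 1.1, the set $\mathcal S=\{\sqrt\lambda:\lambda\in\mathcal C,\ |\lambda|\le1\}$ is convex and contains $0$. For $0<\alpha<1$, let $\mathcal E_\alpha(d)$ be the logarithm of the largest size of a subset of $\mathcal S$ whose pairwise Euclidean distances lie in $[\alpha d,d]$. Shrinking such a subset shows that $\mathcal E_\alpha$ is nonincreasing. Put
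$$K_t=\bar R_t+\ln(t+1).$$

*Lemma 6.1 (addition of scales):* If $d_{i+1}\ge(8/\alpha)d_i$ for $1\le i<m$ and $d_1^2\ge128K_t/(\alpha^2t)$, then $\sum_{i=1}^m\mathcal E_\alpha(d_i)\le CK_t$.

*Proof:* Let $k$ be the sum in question. Choose an optimal set for each $d_i$ and form all points $\sum_i2^{-i}v_i\in\mathcal S$, with $v_i$ in the $i$th set. If $i$ is the last index at which two choices differ, the resulting points have distance at least
$$2^{-i}\alpha d_i-\sum_{j<i}2^{-j}d_j\ge2^{-i}d_i\,\alpha/2\ge\alpha d_1/4.$$
We obtain $e^k$ points with squared distances at least $8K_t/t$.

Choose one of them, $v$, uniformly at random, and observe $Y=Y_{\tau v^2}$ with $\tau=(k+1)t/(4K_t)$. The Bhattacharyya coefficient of two of these Poisson laws is $\exp(-\tau\|v-v'\|_2^2/2)\le e^{-k-1}$. So maximum likelihood decoding errs with probability at most $1/e$, and Fano's inequality gives
$$I(v;Y)\ge(1-1/e)k-\ln2.$$
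On the other hand, $|Y|$ has mean at most $\tau$, hence entropy at most $1+\ln(\tau+1)$. Conditioning on $|Y|$ and using (1),
$$I(v;Y)\le1+\ln(\tau+1)+(1+\tau/t)\bar R_t\le1+\ln(k+1)+K_t+\frac{k+1}4.$$
It follows that $k\le CK_t$. ∎

*Lemma 6.2 (growth or packing):* There are absolute constants $\alpha\in(0,1)$ and $L\ge\frac87(8/\alpha)^2$ such that, for all $s\ge1$,
$$\Delta(s)\le\tfrac34\Delta(Ls)+16+16\,\mathcal E_\alpha\Big(\sqrt{\Delta(Ls)/(Ls)}\Big).$$

*Proof:* Choose $M$ so large that $\gamma=\frac12\mathbb E|m-m'|\ge72$ for independent Poisson variables $m,m'$ of mean $M$. Note that $\gamma\le M$. Put $\eta=\sqrt{\gamma/(4M)}$ and $\alpha=\eta/4$. Let $L$ be the larger of $8M$ and $\frac87(8/\alpha)^2$.

*Halving the sample.* Fix $\mu\in\mathcal C$ with $|\mu|\le s$. Write $z=Y_{2\mu}=\sum_ie_{a_i}$, and let $\epsilon_i$ be independent fair signs. Then $z'=\sum_i(1+\epsilon_i)e_{a_i}$ has the law of $2Y_\mu$. By (3),
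$$2G(\mu)=G(2\mu)+\mathbb E\Psi(z),\quad\text{where }\Psi(z)=\mathbb E_\epsilon\Phi(z')-\Phi(z).\tag{16}$$
We have $\Psi(0)=0$. Fix $z\ne0$, and let $\nu=\hat z=\sum_i\pi_i$ as in Lemma 2.2. For functions $f$ on the support of $\nu$, put
$$\|f\|^2=\sum_a\nu_af_a^2,\qquad X(f)=\sum_i\epsilon_i\langle\pi_i,f\rangle.$$
Then $\sum_i\langle\pi_i,f\rangle^2\le\|f\|^2$. Let $\mathcal F$ consist of the $f$ with values in $[-\ln2,\ln2]$ and $\nu e^f\in\mathcal C$. This set is convex and contains $0$.

By (7), $\Psi(z)\le\mathbb E_\epsilon\max_\lambda[\ell_y(\lambda)-\ell_y(\nu)]$, where $y=\sum_i(1+\epsilon_i)\pi_i\le2\nu$. Replacing $\lambda$ by $\lambda\wedge2\nu$ does not decrease the difference. Replacing it next by $(\lambda+\nu)/2$ retains at least half of it, by concavity. The resulting vector is $\nu e^f$ with $f\in\mathcal F$. As $e^u-1-u\ge u^2/3$ for $|u|\le\ln2$, we get
$$\Psi(z)\le2\,\mathbb E_\epsilon\max_{f\in\mathcal F}\big[X(f)-\tfrac13\|f\|^2\big].\tag{17}$$

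*Small balls.* Define $\sigma>0$ by
$$\sigma^2=\gamma^{-1}\Delta(Ls)\Big(1+\frac{|\nu|}{2s}\Big).$$
We claim that, for every $f_0\in\mathcal F$,
$$\mathbb E_\epsilon\max\{X(f):f\in\mathcal F,\ \|f-f_0\|\le\eta\sigma\}\le2\sigma^2.\tag{18}$$
Put $\mu'=2M\nu e^{f_0}\in\mathcal C$, so that $M\nu\le\mu'\le4M\nu$. By (6), $G(\mu')\le\gamma\sigma^2$.

Generate $Y_{\mu'}$ by drawing $m_i$ letters from each $\pi_i$, where the $m_i$ are independent Poisson variables of mean $M$, and adding an independent Poisson remainder. Realize $\epsilon_i$ as the sign of $m_i-m'_i$, where $m'_i$ is an independent copy and ties are broken by a coin. Then
$$y':=\mathbb E[Y_{\mu'}\mid\epsilon]=\mu'+\gamma\sum_i\epsilon_i\pi_i.$$
Jensen's inequality gives $G(\mu')\ge\mathbb E[\Phi(y')-\ell_{y'}(\mu')]$. Test $\Phi(y')$ with $\lambda=2M\nu e^f$ and use $e^u-1-u\le u^2$ for $|u|\le\ln4$. We obtain
$$\gamma\sigma^2\ge\mathbb E_\epsilon\max_{f\in\mathcal F}\big[\gamma X(f-f_0)-4M\|f-f_0\|^2\big].$$
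Since $4M\eta^2=\gamma$ and $\mathbb EX(f_0)=0$, this proves (18).

*A net.* Let $\mathcal F_\sigma=\{f\in\mathcal F:\|f\|\le\sigma\}$ and $S=\max_{\mathcal F_\sigma}X\ge0$. Take a maximal $\eta\sigma$-separated subset of $\mathcal F_\sigma$, of size $e^k$. For each of its points, consider the maximum of $X$ over the part of $\mathcal F_\sigma$ within distance $\eta\sigma$. This is a convex $\sigma$-Lipschitz function of the signs. Such a function exceeds its mean by $u$ with probability at most $e^{-u^2/(8\sigma^2)}$, cf. [18, Theorem 6.10]. By (18) and a union bound,
$$\mathbb E(S-2\sigma^2)_+^2\le8\sigma^2(k+1),\qquad\mathbb ES^2\le8\sigma^4+16\sigma^2(k+1).$$
For $\|f\|>\sigma$, convexity of $\mathcal F$ gives $X(f)\le S\|f\|/\sigma$. The maximum in (17) is therefore at most $\sigma^2+S^2/\sigma^2$, and
$$\Psi(z)\le18\sigma^2+32(k+1).\tag{19}$$

The map $f\mapsto\sqrt{\nu e^f/(2|\nu|)}$ sends $\mathcal F$ into $\mathcal S$. It multiplies distances by a factor between $1/(4\sqrt{|\nu|})$ and $1/(2\sqrt{|\nu|})$. Hence $k\le\mathcal E_\alpha(\sigma/\sqrt{|\nu|})$. Also $\sigma^2/|\nu|\ge\Delta(Ls)/(Ls)$, because $L\ge2\gamma$.

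Finally, $\mathbb E|\nu|\le2s$ gives $\mathbb E\sigma^2\le\Delta(Ls)/36$. Insert (19) in (16) and use $G(2\mu)\le\Delta(Ls)$. ∎

*Theorem 6.1:* For every ratio model and every $t$,
$$D_t\le C\big(\bar R_t+\Delta(t)+\ln(t+1)\big).$$

*Proof:* Let $s_j=t/L^j$ for $0\le j\le m$, where $m$ is the last index with $s_m\ge1$. Put $\Delta_j=\Delta(s_j)$ and $\delta_j=\sqrt{\Delta_j/s_j}$. Then $\delta_j$ is nondecreasing and $D_t\le(1+\ln L)\sum_j\Delta_j$.

Call $j<m$ *slow* if $\Delta_{j+1}>\frac78\Delta_j$. Summing the inequalities $\Delta_{j+1}\le\frac78\Delta_j+\frac18\Delta_j\mathbf 1_{\{j\text{ slow}\}}$ gives
$$\sum_j\Delta_j\le8\Delta(t)+\sum_{j\text{ slow}}\Delta_j.$$
For slow $j$ we have $\delta_{j+1}\ge(8/\alpha)\delta_j$, and Lemma 6.2 gives $\Delta_j\le128(1+\mathcal E_\alpha(\delta_j))$.

Put $A=128/\alpha^2$. By Lemma 6.1, the slow indices with $\delta_j^2\ge AK_t/t$ contribute at most $128m+CK_t$.

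Along the remaining slow indices, $\delta_j^2$ at least doubles at each step and lies between $\Delta(t)/t$ and $AK_t/t$. There are at most $1+\log_2^+(AK_t/\Delta(t))$ of them, and each contributes at most $\Delta(t)$. Their total is at most $\Delta(t)+AK_t$. As $m\le\ln t$, the theorem follows. ∎

## VII. THE ALGORITHM

*Theorem 7.1:* For every ratio model and every $t\ge1$,
$$R_t^*+\ln(t+1)\ \asymp\ \sum_{s=1}^t\frac{\Delta(s)}s\ \asymp\ \bar R_t+\Delta(t)+\ln(t+1).\tag{20}$$
Given rational $c_{ab}$ and $0<\delta<1$, a randomized algorithm computes a predictor $Q$ with the following properties.

(i) The prediction of the $s$th letter takes time polynomial in $s$, $\ln(1/\delta)$ and the bit size of the matrix $(c_{ab})$.

(ii) With probability at least $1-\delta$ over the random bits,
$$\operatorname{Reg}_t(Q)\le C\big(R_t^*+\ln(t+1)\big)\quad\text{for all }t\text{ simultaneously.}$$

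For order models, the terms $\ln(t+1)$ may be omitted throughout.

*Proof:* Theorems 5.1 and 6.1 give
$$R_t^*\le\operatorname{Reg}_t(Q)\le CD_t,\qquad D_t\le C\big(\bar R_t+\Delta(t)+\ln(t+1)\big).$$
With Lemma 2.1 and $\bar R_t\le R_t^*$, this proves (20) and the regret bound. The last assertion follows from (2). It remains to compute upper approximations of $p$ and $q$.

For a type $y$, the number $\Phi(y)$ is the maximum of a concave function over the rational polytope $\{\lambda\in\mathcal C:|\lambda|=|y|\}$. The ellipsoid method [19] computes it to any prescribed number of digits in time polynomial in that number, in $|y|$ and in the input size. This takes care of $p$.

For $q$, we use simulation. Put $Z'=\sum_b\sup_h(\Pi_b(h)-h/2)$. Each supremum exceeds $u$ with probability at most $e^{-u}$, because $e^{\Pi_b(h)-h/2}$ is a supermartingale. By (13), the maximizers for $x$ and $x+e_a$ have mass at most $2(|x|+1+Z')$. The same holds if some phantoms are discarded. This has two consequences.

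First,
$$e^{W(x+e_a)-W(x)}\le\lambda_a^{x+e_a}\le2(|x|+1+Z').$$
By Bernstein's inequality, a number of independent trials polynomial in $n$, $|x|$ and $\ln(1/\delta')$ estimates $q_a(x)$ within $1/(4n)$, except with probability $\delta'$.

Second, discarding the phantoms above height $2(|x|+1+nu)$ leaves $W(x)$ and $W(x+e_a)$ unchanged, except with probability $ne^{-u}$. So, apart from a failure probability of the same order as before, every trial involves only polynomially many phantoms.

For a set $I$ of these phantoms, let $y_I$ be the type of their letters. Writing $\ln^+u=\max(0,\ln u)$ in (11), we find
$$W(x)=\max_I\Big[\Phi(x+y_I)-(|x|+|I|)\ln(1+\rho)-\sum_{(b,h)\in I}\ln h\Big].$$
By (5), the bracket is a supermodular function of $I$. Its maximum equals that of its concave Lovász extension on the unit cube. It can therefore be computed to any prescribed number of digits in polynomial time [19]. Rounding the numbers $\ln h$ changes it by at most the sum of the rounding errors.

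Thus we can estimate all weights within $1/(2n)$. Adding $1/(2n)$ gives upper approximations. There are at most $(s+1)^n$ types of size $s$. Allow each of them failure probability $\delta2^{-s-1}(s+1)^{-n}$, and use one block of random bits for each $s$. Then, with probability at least $1-\delta$, all weights are valid simultaneously. ∎

The predictor needs neither the horizon $t$ nor the function $\Delta$. For coding, the encoder and the decoder share the random bits. On the event in (ii), the bound holds even for sequences chosen with knowledge of those bits.

## VIII. THE CASE OF CO-TREES

A *co-tree* is a finite ordered set in which each non-maximal node has exactly one immediate successor. As in [1], let $N(a)$ be the size of the left section $a^\downarrow=\{b:b\le a\}$, and let $U_a$ be the uniform distribution on it. Put
$$F(u)=\sum_a\ln\Big(1+\frac u{N(a)}\Big),\qquad H_t=\inf_{u>0}\big[F(u)+t\ln(1+u^{-2})\big].$$

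*Theorem 8.1:* For the order model of any co-tree with at least two nodes, and for every $t\ge1$,
$$\bar R_t\asymp R_t^*\asymp H_t.$$

For instance, a linear order with $\ln n\le t\le n^3$ has $H_t\asymp t^{1/3}\ln^{2/3}(en^3/t)$.

For the upper bound we cut the co-tree into chains. Join every non-minimal node $b$ to one immediate predecessor $b'$ with $N(b')$ largest. The resulting chains are the *heavy paths*.

*Lemma 8.1:* If $m_1,m_2,\dots$ are the sizes of the heavy paths, then $\sum_i\sum_{k\le m_i}\ln(1+u/k)\le CF(u)$ for all $u>0$.

*Proof:* It suffices to compare derivatives, that is, to bound $\sum_i\sum_{k\le m_i}1/(u+k)$ by a multiple of $F'(u)=\sum_a1/(u+N(a))$. Put $w=u+1$. Call $a$ *small* if $N(a)\le w$, and *large* otherwise. The number $n_0$ of small nodes satisfies $n_0/w\le2F'(u)$.

Paths with a small top contribute at most $n_0/w$. On any other path, the lowest large node has only small nodes below it, and at least $w/2$ of them. These sets are disjoint, so there are at most $2n_0/w$ such paths.

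A path with large top $a$ contributes at most $2+\ln(N(a)/w)$. The logarithm is the sum, over the large nodes $b$ of the path, of
$$\ln\frac{N(b)}{\max(w,N(b'))}\le\frac2{N(b)}+\sum_v\min\Big(1,\frac{N(v)}w\Big),$$
where $v$ runs over the immediate predecessors of $b$ other than $b'$. Now sum over all large $b$. The terms $2/N(b)$ give at most $4F'(u)$. The small nodes $v$ have disjoint left sections and give at most $n_0/w$. The large nodes $v$ are tops of paths and give at most $2n_0/w$. ∎

*Lemma 8.2:* For $u\ge1$, $uF'(u)\le1+64\,\mathcal E_{1/6}(1/(3u))$.

*Proof:* Give $a$ the level $j(a)=\lfloor u\ln(u+N(a))\rfloor$ and the weight $w_a=ue^{-j(a)/u}$. This weight lies between $u/(u+N(a))$ and $e$ times that number. So $|w|\ge uF'(u)$, and we may assume $|w|\ge1$.

Join each node to its immediate successor if their levels agree. Consider a component, with top $a$ and a lowest node $b$. Equality of levels gives $N(a)-N(b)\le(u+N(a))/u$. The component has at most $1+N(a)-N(b)$ nodes, hence weight at most $2e$. We can therefore collect the components into $k$ groups with weights in $[1,8]$, where $k\ge|w|/8$.

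For $\omega\in\{0,1\}^k$, put $\lambda_a=w_ae^{-\omega_i/u}/|w|$ when $a$ is in group $i$. Then $\sqrt\lambda\in\mathcal S$. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ words $\omega$ with pairwise Hamming distances at least $k/4$. The distances between the corresponding points lie in $[d/6,d]$, where $d=1-e^{-1/(2u)}\ge1/(3u)$. ∎

*Proof of Theorem 8.1:* We first bound $R_t^*$ from above. Given $u>0$, put $\theta=u/(1+u)$ and $z=\theta e^{1-\theta}$. The series of the tree function gives
$$\sum_{j\ge0}\frac{z^jj^je^{-j}}{j!}=\frac1{1-\theta}=1+u,$$
and $\ln(1/z)=\ln(1+1/u)-1/(1+u)\le\ln(1+u^{-2})$. Summing over all types and using (4),
$$\Xi:=\sum_x\frac{z^{|x|}e^{\Phi(x)}}{\prod_ax_a!}\ \ge\ \frac{z^tt^te^{-t}}{t!}\,e^{R_t^*}.$$

On a chain with $m$ nodes, $\hat x$ consists of the slopes of the least concave majorant of the partial sums of $x$. A face of length $k$ and sum $j$ contributes the factor $(j/k)^je^{-j}$ to $e^{\Phi(x)}$.

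We use Spitzer's combinatorial lemma [20]: if numbers with distinct subset averages are put in uniformly random order, the faces partition them like the cycles of a uniformly random permutation. By continuity, the resulting expression for the average of $e^{\Phi}$ over the orderings of $x$ holds for all $x$. When we sum over $x$, each cycle contributes the factor $1+u$. For the chain, therefore,
$$\Xi=\mathbb E(1+u)^{\text{number of cycles}}=\prod_{k\le m}(1+u/k).$$

For a co-tree, dropping all relations outside the heavy paths can only increase $\Xi$, and makes it a product over the paths. Lemma 8.1 now gives
$$R_t^*\le CF(u)+t\ln(1+u^{-2})+1+\tfrac12\ln t.$$
Since $F(u)\ge\ln(1+u)$, we have $H_t\ge c\ln(t+1)$. Hence $R_t^*\le CH_t$.

By (2), it remains to show that $H_t\le CK_t$. Put $u=\sqrt{t/K_t}/204$.

Suppose first that $u\ge1$. Let $u_i$ run over those numbers $u/48^i$, $i\ge0$, which are at least $1$. The function $vF'(v)$ is increasing and $F(1)\le2F'(1)$. Hence $F(u)\le C\sum_iu_iF'(u_i)$. By Lemma 8.2 and Lemma 6.1, applied with $\alpha=1/6$ to the scales $1/(3u_i)$, this is at most $CK_t$. Also $t\ln(1+u^{-2})\le CK_t$.

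Suppose now that $u<1$, so that $t\le CK_t$. Put $\zeta=\sum_a1/N(a)$. Using $\min(1,t/\zeta)$ in the infimum gives
$$H_t\le2t+2t\ln^+(\zeta/t).\tag{21}$$
We select $k\ge\zeta/4$ nodes $a$ with disjoint sets $E_a$ satisfying $U_a(E_a)\ge1/2$. Select all $l$ minimal nodes, with $E_a=\{a\}$. Next, cut the co-tree immediately below each branching node. This leaves at most $2l$ chains. On each of them, $N$ runs through an interval $m,\dots,m'$, and the contribution to $\zeta$ is at most $2+\lfloor\log_2(m'/m)\rfloor$. Select the nodes of the chain with $N(a)=2^im$, $i\ge1$, and let $E_a$ consist of its nodes with $2^{i-1}m<N\le2^im$. Then $\zeta\le4l+(k-l)\le4k$.

If $k\le t$, we are done by (21). Otherwise, draw selected nodes $A_1,\dots,A_t$ independently and uniformly, and observe $t$ letters from $\frac1t\sum_iU_{A_i}$. For each $i$, some letter falls in $E_{A_i}$ with probability at least $1-e^{-1/2}>1/3$. On that event, $A_i$ belongs to a list of at most $t$ nodes determined by the observations. So the observations carry information at least $\frac13\ln(k/t)-\ln2$ about $A_i$. By independence of the $A_i$,
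$$\bar R_t\ge\tfrac t3\ln(k/t)-t\ln2.$$
With (21), this gives $H_t\le CK_t$. ∎

## IX. CONCLUDING REMARKS

Formula (20) may be read as a finite-sample form of the classical rate $\frac d2\ln t$. In a regular model with $d$ parameters, the expected log-likelihood ratio tends to $d/2$. For ratio models, $\Delta(s)$ plays that role at sample size $s$, and the contributions of the different sample sizes add up.

We have not tried to optimize the constants, which are large, or the degree of the polynomial in the running time. We do not know whether the factor $C$ can be brought close to $1$ in polynomial time.

For general ordered sets the comparison is with minimax regret. We have proved the corresponding statement for minimax redundancy for co-trees. By (20), it holds with a uniform constant on a class of order models precisely when $\Delta(t)/\bar R_t$ is bounded on that class.
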